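\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\PP}{{\mathcal P}}

\begin{document}

\title{The cost of long memory in tail index estimation for stochastic volatility sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the estimation of the tail index $\alpha$ of a stochastic volatility sequence when the second order condition is imposed on the observed marginal law instead of the noise. The volatility is an unknown function of a Gaussian sequence of fractional noise type with Hurst index $H>1/2$, and has a bounded moment of order $\alpha(1+b)$. If the marginal law has second order index $\beta$, we show that the minimax rate is $n^{-\kappa+o(1)}$, where
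\[
\kappa=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{b+1-H}{2b+1}\Big\}.
\]
For exactly Pareto marginals the rate is $n^{-(b+1-H)/(2b+1)}(\log n)^{1/(4b+2)}$, up to constants. We also construct models with Pareto marginals and a two-valued volatility in which long memory affects the tail empirical process with random levels. As a consequence, the Hill estimator has worst case exponent at most $1-H$, for every deterministic intermediate number of extremes.
\end{abstract}

\section{Introduction}

This article examines how far tail index estimation in stochastic volatility models is protected from long memory. For independent observations whose tail has the form $cy^{-\alpha}(1+O(y^{-\alpha\beta}))$, the best rate for estimating $\alpha$ is $n^{-\beta/(2\beta+1)}$; see \cite{HW}, \cite{Drees}. We call it the i.i.d.\ rate.

The model is that of Kulik and Soulier \cite{KS}. Let $\{X_i\}$ be a centered stationary Gaussian sequence with unit variance and Hurst index $H\in(1/2,1)$. Let $\{Z_i\}$ be i.i.d., independent of $\{X_i\}$, with a tail $\bar F_Z$ that is regularly varying with index $-\alpha$. For a nonnegative function $\sigma$, we observe
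\[
Y_i=\sigma(X_i)Z_i,\qquad 1\le i\le n .
\]
We write $F$ for the distribution function of $Y_i$, $\bar F=1-F$, $\gamma=1/\alpha$ and $T(s)=(1+s)^{-\alpha}$. Let $k$ be an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. The tail empirical process with random levels and the Hill estimator are
\[
\hat e_n^*(s)=\frac1k\sum_{i=1}^n1_{\{Y_i>Y_{n-k:n}(1+s)\}}-T(s),\qquad
\hat\gamma_n=\frac1k\sum_{i=1}^k\log\frac{Y_{n-i+1:n}}{Y_{n-k:n}} .
\]

It is proved in \cite[Theorem 2.6, Corollary 2.7]{KS} that both behave as for independent data, whatever the value of $H$. The main assumptions are a second order condition with index $\beta$ on the \emph{noise}, called (SO), a matching restriction on $k$, and a moment of order $2\alpha(1+\beta)+\epsilon$ for the volatility. For later work on these models, including leverage and change-point tests, see \cite{BIK}, \cite{BGK} and \cite[Section 16.3]{KSbook}. For long memory linear processes, on the other hand, the limit law of the Hill estimator does depend on the memory \cite{SOS}. These results concern particular statistics. We know of no published lower bound for stochastic volatility models which involves $H$ and applies to all estimators of $\alpha$.

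The noise is not observed. For independent or weakly dependent data, the second order condition is a condition on the marginal law $F$. Such a condition also appears in \cite[Corollary 2.5]{KS}, where it is enough to remove the leading long memory term from $\hat e_n^*$. Moreover, (SO) passes from $F_Z$ to $F$ by \cite[Proposition 2.8]{KS}. It is thus natural to ask whether a condition on $F$ suffices for the i.i.d.\ rate, and how many moments the volatility must have.

We answer both questions. Suppose that $F$ has second order index $\beta$ and that the volatility has a bounded moment of order $\alpha(1+b)$. For Gaussian sequences of fractional noise type, the exponent of the i.i.d.\ rate can be reached if and only if
\begin{equation}\label{eq:threshold}
1+b\ \ge\ H+(2H-1)\beta .
\end{equation}
Otherwise every estimator loses a power of $n$ in the worst case, and we find this power. In particular, suppose that $F$ is known to be a standard Pareto law. Then no moment bound of finite order on the volatility allows uniformly $\sqrt n$-consistent estimation of its single parameter. The lower bound is stated in Section \ref{sec:lower}, and an estimator with the matching exponent is given in Section \ref{sec:upper}.

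The Hill estimator can do much worse than this bound. In Section \ref{sec:random} we construct models with Pareto marginals and an almost constant volatility in which its exponent is arbitrarily close to $1-H$, the exponent of the sample mean of $\{X_i\}$. Hence in \cite[Theorem 2.6]{KS} the condition on the noise cannot be replaced by the same condition on $F$, even if $\sigma$ is bounded.

\section{Results}

\subsection{Lower bound}\label{sec:lower}

Throughout, $X$ is a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. We fix $0<\alpha_-<\alpha_+<\infty$ and $K>1$. The law of $\{X_i\}$ is fixed too, and is always supposed to satisfy the following condition.

\paragraph{Assumption (G)} For some $H\in(1/2,1)$ and $c_\rho>0$, we have $\rho_j=\mathrm{cov}(X_0,X_j)\sim c_\rho j^{2H-2}$. The sequence has a spectral density which is bounded below on $[-\pi,\pi]$ by a positive multiple of $|\lambda|^{1-2H}$.

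\medskip
This holds for fractional Gaussian noise and for FARIMA$(0,d,0)$ sequences. Next, let $\beta\in(0,\infty]$ and $b\in(0,\infty)$. We need a marginal second order condition and a moment condition.

\paragraph{Assumption (MSO)} If $\beta<\infty$, there is $c\in[1/K,K]$ such that
\[
|\bar F(y)-cy^{-\alpha}|\le Ky^{-\alpha(1+\beta)},\qquad y\ge1 .
\]
If $\beta=\infty$, then $\bar F(y)=y^{-\alpha}$ for all $y\ge1$.

\paragraph{Assumption (V)} $0<\E[\sigma^{\alpha(1+b)}(X)]\le K\,(\E[\sigma^\alpha(X)])^{1+b}<\infty$.

\medskip
Let $\PP(\beta,b)$ be the class of pairs $(\sigma,F_Z)$ such that $\bar F_Z$ is regularly varying with index $-\alpha$ for some $\alpha\in[\alpha_-,\alpha_+]$, and (MSO) and (V) hold. Note that $\PP(\infty,b)\subset\PP(\beta,b)$ for every $\beta$. With the convention $\beta/(2\beta+1)=1/2$ for $\beta=\infty$, define
\begin{gather*}
\kappa=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{b+1-H}{2b+1}\Big\},\\
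r_n=\max\Big\{n^{-\frac{\beta}{2\beta+1}},\ n^{-\frac{b+1-H}{2b+1}}(\log n)^{\frac1{4b+2}}\Big\}=n^{-\kappa+o(1)} .
\end{gather*}

\begin{thm}\label{thm:lower}
Assume {\rm (G)}. There exists $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\alpha_n}\ \sup_{\PP(\beta,b)}\pr(|\tilde\alpha_n-\alpha|\ge c\,r_n)\ge\frac14 ,
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$.
\end{thm}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item The first term of $r_n$ is the bound of \cite{HW}. The second is new. It is obtained from two models, depending on $n$, with Pareto marginals and with $\sigma$ continuous, nondecreasing and bounded.
\item The second term is caused by dependence. If the $X_i$ were independent, the $Y_i$ would be i.i.d.\ with law $F$, and $b$ would play no role. Accordingly, $(b+1-H)/(2b+1)$ tends to $1/2$ as $H\to1/2$.
\end{enumerate}

\subsection{Tail index estimation}\label{sec:upper}

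For a function $g$ on $(0,\infty)$ and a finite signed measure $\nu$ on $[0,\infty)$, write
\[
g\star\nu(y)=\int_{(0,\infty)}g(y/s)\,\nu(\dd s).
\]
The same symbol denotes the multiplicative convolution of measures. Let $\bar F_n(y)=n^{-1}\sum_i1_{\{Y_i>y\}}$. Let $\mu$ be the law of $\sigma(X)$ and $\mu_n$ the empirical law of the $\sigma(X_i)$. Given $\mathcal X$, the $\sigma$-field generated by $\{X_i\}$, the mean of $\bar F_n$ is $\bar F_Z\star\mu_n$. We have no second order information about this function. However, since $\bar F=\bar F_Z\star\mu$,
\begin{equation}\label{eq:cross}
\E[\bar F_n\mid\mathcal X]\star\mu=\bar F\star\mu_n ,
\end{equation}
and the noise does not appear here. We estimate $\alpha$ by fitting this identity. The elimination of an unknown factor by cross-convolution is borrowed from blind channel identification \cite{XLTK}.

Set $m_n=n^{H-1}\sqrt{\log n}$, $u_n(\alpha)=(nr_n^2)^{1/\alpha}$ and
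\[
\|g\|_{n,\alpha}=\int_0^\infty\frac{(y\vee1)^{\alpha/2}\,|g(y)|}{1+\log^2(y/u_n(\alpha))}\,\frac{\dd y}{y}.
\]
A \emph{candidate} is any quadruple $\theta=(\alpha,F,\mu,\mu^*)$ such that
\begin{itemize}
\item $\alpha\in[\alpha_-,\alpha_+]$, and $F$ is a distribution function satisfying (MSO) with this $\alpha$;
\item $\mu$ is a probability measure on $[0,\infty)$ with $\int s^\alpha\dd\mu=1$ and $\int s^{\alpha(1+b)}\dd\mu\le K$;
\item $\mu^*=(1+q)\mu$ for a bounded measurable function $q$.
\end{itemize}
Its \emph{score} is
\[
A_n(\theta)=\frac{\|q\|_\infty}{m_n}+\sqrt n\,\|\bar F_n\star\mu-\bar F\star\mu^*\|_{n,\alpha}.
\]
Let $\hat\alpha_n$ be the supremum of $\alpha$ over the candidates with $A_n(\theta)<1+\inf A_n$. By dominated convergence each score is a continuous function of the data. Infima of scores are therefore measurable, and so is $\hat\alpha_n$.

\begin{thm}\label{thm:upper}
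Assume {\rm (G)}.
\begin{enumerate}[(i)]
\item For every $\epsilon>0$, $\ \sup_{\PP(\beta,b)}\pr(|\hat\alpha_n-\alpha|>n^\epsilon r_n)\to0$.
\item If $\beta\le b$ or $\beta=\infty$, then
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\PP(\beta,b)}\pr(|\hat\alpha_n-\alpha|>A\,r_n)=0 .
\]
\end{enumerate}
\end{thm}

Comparing the two terms of $r_n$ gives the following consequence.

\begin{cor}
Assume {\rm (G)} and $\beta<\infty$. The minimax rate over $\PP(\beta,b)$ is $n^{-\beta/(2\beta+1)+o(1)}$ if and only if \eqref{eq:threshold} holds. It is of exact order $n^{-\beta/(2\beta+1)}$ for every $H\in(1/2,1)$ if and only if $b\ge\beta$.
\end{cor}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item Thus the i.i.d.\ rate for all $H$ requires exactly the moment of order $\alpha(1+\beta)$. This is about half the order assumed in \cite[Theorem 2.6]{KS}.
\item For $b<\beta<\infty$ our two bounds differ by a factor $n^{o(1)}$. We do not know whether it can be removed.
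\item The estimator depends on $H$ and on the constants of the class. It serves to show that Theorem \ref{thm:lower} is sharp, and we do not propose it for practical use.
\end{enumerate}

\subsection{Random levels}\label{sec:random}

Fix $\alpha,a,\beta_0>0$. Define $p\in(0,1)$ by $p/(1-p)=e^{-a(1+\beta_0)}$ and put $M=1-p+pe^a$. Let
\begin{equation}\label{eq:ex-sigma}
\sigma(x)=e^{a/\alpha}\ \text{ if }\ \Phi(x)>1-p,\qquad\sigma(x)=1\ \text{ otherwise},
\end{equation}
and let $\alpha\log Z_i$ have the density
\begin{equation}\label{eq:ex-noise}
f(x)=M^{-1}e^{-x}\big\{1-(-e^{-a\beta_0})^{\lfloor x/a\rfloor+1}\big\},\qquad x\ge0 .
\end{equation}

\begin{thm}\label{thm:example}
Assume {\rm (G)}. In the model \eqref{eq:ex-sigma}--\eqref{eq:ex-noise}, $\bar F_Z$ is regularly varying with index $-\alpha$ and $\bar F(y)=y^{-\alpha}$ for all $y\ge1$. Let $k$ be any intermediate sequence, $x_n=\log(n/k)$ and $d_n=n^{H-1}(k/n)^{\beta_0}$. Then, uniformly in $s\ge0$,
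\begin{align*}
\hat e_n^*(s)&=k^{-1/2}B_n(s)+d_n\{\xi_n\Psi(x_n,s)+o_P(1)\},\\
\hat\gamma_n-\gamma&=k^{-1/2}\gamma N_n+d_n\{\xi_n\chi(x_n)+o_P(1)\},
\end{align*}
where
\begin{enumerate}[(i)]
\item $\Psi$ and $\chi$ are deterministic, bounded, continuous and $2a$-periodic in $x$, with $\chi\not\equiv0$ and $\Psi(x,\cdot)\not\equiv0$ for every $x$;
\item $(B_n,N_n,\xi_n)$ converges weakly in $D([0,\infty))\times\mathbb R^2$ to $(B\circ T,N,\xi)$, where $B$ is a Brownian bridge, $N$ and $\xi$ are standard Gaussian, and $\xi$ is independent of $(B,N)$.
\end{enumerate}
\end{thm}

So the dichotomy found in \cite{KS} for deterministic levels reappears with random levels. The process $\hat e_n^*$ has the i.i.d.\ limit if $\sqrt k\,d_n\to0$, and is driven by long memory if $\sqrt k\,d_n\to\infty$. The marginal law causes no bias at all.

\begin{cor}\label{cor:hill}
Assume {\rm (G)}. Let $b,\epsilon>0$ and let $k$ be a deterministic intermediate sequence. There is a model in $\PP(\infty,b)$, not depending on $n$, such that $1\le\sigma\le1+\epsilon$ and $n^{1-H+\epsilon}(\hat\gamma_n-\gamma)$ is not bounded in probability.
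\end{cor}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item The Hill estimator therefore misses the minimax rate by a power of $n$ whenever $1-H<\kappa$, that is, whenever $H>(1+\beta)/(2\beta+1)$. This is the condition for the existence of the LRD zone in \cite[Section 2.4]{KS}.
\item There is no conflict with \cite[Theorem 2.6]{KS}. The noise \eqref{eq:ex-noise} has second order index $\beta_0$ only, so that theorem requires $\sqrt k(k/n)^{\beta_0}\to0$.
\item The function $z\mapsto\E[\sigma^z(X)]$ vanishes at $z=\alpha(1+\beta_0+\mathrm i\pi/a)$. Hence $\mu$ cancels an oscillating part of $\bar F_Z$, while $\mu_n$ does not. The cancellation mechanism is that of Jacobsen, Mikosch, Rosi\'nski and Samorodnitsky \cite{JMRS}. They use zeros on the line $\Re z=\alpha$ to obtain regularly varying products from a factor that is not regularly varying. We place the zero to the right of that line.
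\item Our negative results concern the worst case over $\sigma$. We make no such claim for $\sigma=\exp$, for which $\E[\sigma^z(X)]$ has no zero.
\end{enumerate}

\paragraph{Example} Take Pareto marginals and a bounded moment of order $2\alpha$, so that $\beta=\infty$ and $b=1$. The minimax rate is $n^{-(2-H)/3}(\log n)^{1/6}$. For $H=0.9$ its exponent is $11/30$. The exponent for independent data is $1/2$, and that of the Hill estimator is at most $1/10$.

\section{Proofs}

The letter $C$ denotes constants which do not depend on $n$, and $n$ is always large enough.

\subsection{Gaussian long memory sequences}

Let $H_j$ be the Hermite polynomials and $\|\cdot\|_2$ the norm of $L^2(\varphi)$. Recall that $\E[H_j(X_0)H_l(X_i)]=j!\rho_i^j1_{\{j=l\}}$. Hence, if $g\in L^2(\varphi)$ is orthogonal to $H_0,\dots,H_{j-1}$,
\begin{equation}\label{eq:var}
\E\Big[\Big(\frac1n\sum_{i=1}^ng(X_i)\Big)^2\Big]\le\frac{\|g\|_2^2}{n}\sum_{|i|<n}|\rho_i|^j .
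\end{equation}
The quantity $n^{-1}\sum_{|i|<n}|\rho_i|^j$ is $O(n^{2H-2})$ for $j=1$. It is smaller than this by a power of $n$ for $j\ge2$, and it is $O(1/n)$ if $2j(1-H)>1$.

We also need a classical bound on the information about the mean (cf.\ \cite{Aden}).

\begin{lem}\label{lem:shift}
For $m\in\mathbb R$, the Kullback--Leibler divergence between the laws of $(X_i)_{1\le i\le n}$ and $(X_i+m)_{1\le i\le n}$ is at most $Cm^2n^{2-2H}$.
\end{lem}

\begin{proof}
The divergence equals $m^2/2$ times the supremum of $(\sum a_j)^2/\mathrm{var}(\sum a_jX_j)$ over nonzero $a\in\mathbb R^n$. Let $h_j=1\wedge(2-|j|/n)_+$ for $j\in\mathbb Z$. Its Fourier series is the de la Vall\'ee Poussin kernel, so $|\hat h(\lambda)|\le C\min\{n,1/(n\lambda^2)\}$. Now $\sum a_j=\sum a_jh_j$. By Parseval's identity, the Cauchy--Schwarz inequality and (G), the supremum is at most $C\int_{-\pi}^\pi|\hat h(\lambda)|^2|\lambda|^{2H-1}\dd\lambda\le Cn^{2-2H}$.
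\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Put $\alpha=\alpha_-$. We work with $\alpha\log Y_i$, so that Pareto laws become exponential laws and products become sums. Let $*$ be the usual convolution, $\iota$ the unit mass at $0$, and $g_\lambda(x)=\lambda e^{-\lambda x}1_{\{x\ge0\}}$. For $\delta\in(0,1)$ and $\lambda=1/(1-\delta)$, Laplace transforms give
\begin{equation}\label{eq:ear}
g_1=g_\lambda*\tau,\qquad\tau=(1-\delta)\iota+\delta g_1 .
\end{equation}
This is the identity behind the exponential autoregression of \cite{GL}.

\subsubsection{Outline}

We construct a log-volatility function for which shifting $X$ by $m$ amounts to convolving the law of the log-volatility with $\tau$. By \eqref{eq:ear}, the shift then changes the tail index. By Lemma \ref{lem:shift}, it cannot be detected if $m$ is of order $n^{H-1}$. To obtain (V) we truncate the log-volatility at a level $v$. The noise must then be modified, but only above $v$.

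The parameters are
\[
m=c_0n^{H-1},\qquad\delta=c_1n^{-\frac{b+1-H}{2b+1}}(\log n)^{\frac1{4b+2}},\qquad e^v=n\delta^2/c_0 .
\]
The constant $c_0$ is chosen small first, and then $c_1$. Note that $v\asymp\log n$ and
\begin{equation}\label{eq:ratio}
\delta/m=n^{-b(2H-1)/(2b+1)+o(1)} .
\end{equation}

\subsubsection{The volatility}

Let $\Delta(h)=\Phi(h)-\Phi(h-m)$. For $h\ge m$ this function decreases to $0$, and
\begin{equation}\label{eq:Delta}
m\varphi(h)\le\Delta(h)\le m\varphi(h-m).
\end{equation}
By \eqref{eq:ratio}, $\Delta(1)>\delta$. Hence there is $h_0>1$ with $\Delta(h_0)=\delta\Phi(h_0)$. Since $\varphi(h_0)\le\delta/m$, we have $h_0\ge c_2\sqrt{\log n}$, where $c_2>0$ depends only on $b$ and $H$.

Set $S(h)=0$ for $h\le h_0$. For $h\ge h_0$, set
\[
I(h)=\Phi(h_0)\exp\Big(\delta\int_{h_0}^h\frac{\varphi(t)}{\Delta(t)}\dd t\Big),\qquad
S(h)=\log\frac{\delta I(h)}{\Delta(h)} .
\]
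Then $S$ is continuous, and increases strictly from $0$ to $\infty$ on $[h_0,\infty)$. Since $I'=e^S\varphi$ and $I(h_0)=\Phi(h_0)$, we have $I(h)=\int_{-\infty}^he^{S(t)}\varphi(t)\dd t$. Thus, for $h\ge h_0$ and $x=S(h)$,
\begin{align*}
\pr(S(X)\le x)-\pr(S(X+m)\le x)&=\Delta(h)=\delta e^{-x}I(h)\\
&=\E\big[\delta e^{-(x-S(X))}1_{\{S(X)\le x\}}\big].
\end{align*}
If $\zeta$ has law $\tau$ and is independent of $X$, the last expression equals $\pr(S(X)\le x<S(X)+\zeta)$. Therefore
\begin{equation}\label{eq:shift-conv}
S(X+m)\ \text{ has the same law as }\ S(X)+\zeta .
\end{equation}

Next we bound the tails. Let $S(h_1)=v$. Since $I\ge1/2$, \eqref{eq:Delta} gives $m\varphi(h_1-m)\ge\delta e^{-v}/2$, whence $h_1=O(\sqrt{\log n})$. Consequently $mh_0\le1$, and $I\le e^{\delta h_1/m}\le2$ on $[h_0,h_1]$. Also, $1-\Phi(h)\le\varphi(h)/h\le\Delta(h)/(mh_0)$ for $h\ge h_0$. For $h_0\le h<h_1$ and $x=S(h)$ we obtain
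\[
\pr(S(X)>x)\le\pr(S(X+m)>x)=1-\Phi(h)+\Delta(h)\le\epsilon_ne^{-x},\qquad\epsilon_n=\frac{4\delta}{mh_0}.
\]
By the choice of the parameters,
\[
\epsilon_nv\to0,\qquad(\lambda-1)v\to0,\qquad\epsilon_ne^{bv}\le4c_1^{2b+1}c_0^{-b-1}c_2^{-1}.
\]

Let $\nu_0$ and $\nu_1$ be the laws of $S(X)\wedge v$ and $S(X+m)\wedge v$. For $t>0$ and $j=0,1$,
\[
\int(e^{tx}-1)\,\nu_j(\dd x)\le t\epsilon_n\int_0^ve^{(t-1)x}\dd x .
\]
We apply this with $t=\lambda(1+b)$ and with $t=\lambda$, and use $\nu_j((0,\infty))\le\epsilon_n$. If $c_1$ is small enough, we get
\begin{equation}\label{eq:moments}
\int e^{\lambda(1+b)x}\nu_j(\dd x)\le K,\qquad\int e^{\lambda x}\,|\nu_j-\iota|(\dd x)\to0 .
\end{equation}

\subsubsection{The noise}

The signed measures on $[0,\infty)$ with finite norm $\int e^{\lambda x}|\nu|(\dd x)$ form a Banach algebra under $*$. By \eqref{eq:moments}, $\nu_j$ has an inverse $\nu_j^{-1}$ in this algebra, at distance at most $1/2$ from $\iota$. The inverse has total mass one. Define
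\[
f_0=g_\lambda*\nu_0^{-1},\qquad f_1=g_1*\nu_1^{-1}.
\]
For $x\ge0$,
\[
\frac{f_0(x)}{g_\lambda(x)}=\int_{[0,x]}e^{\lambda s}\nu_0^{-1}(\dd s),\qquad
\frac{f_1(x)}{g_1(x)}=\int_{[0,x]}e^{s}\nu_1^{-1}(\dd s).
\]
Both ratios lie in $[1/2,3/2]$ and converge as $x\to\infty$. In particular $f_0$ and $f_1$ are probability densities.

In model $j\in\{0,1\}$, let $\alpha\log Z_i$ have density $f_j$, and let
\[
\sigma_j(h)=\exp\{(S(h+jm)\wedge v)/\alpha\}.
\]
The noise is regularly varying, with tail index $\lambda\alpha$ in model 0 and $\alpha$ in model 1. Since $f_0*\nu_0=g_\lambda$ and $f_1*\nu_1=g_1$, the marginals are standard Pareto with these indices. Assumption (V) follows from \eqref{eq:moments} and $\sigma_j\ge1$. So both models belong to $\PP(\infty,b)$, and their tail indices differ by at least $\alpha\delta$.

\subsubsection{Distance between the two models}

By \eqref{eq:ear},
\[
f_1-f_0=g_\lambda*\omega*\nu_0^{-1}*\nu_1^{-1},\qquad\omega=\tau*\nu_0-\nu_1 .
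\]
All these measures live on $[0,\infty)$, so \eqref{eq:shift-conv} shows that $\omega$ vanishes on $[0,v)$. On $(v,\infty)$ it has density $\delta e^{-x}\int e^s\nu_0(\dd s)\le2\delta e^{-x}$. Its total mass is zero, so $|\omega(\{v\})|\le2\delta e^{-v}$. As $g_\lambda(x)\le2e^{-x}$, it follows that
\[
|g_\lambda*\omega|(x)\le4\delta e^{-x}(1+x-v)1_{\{x\ge v\}} .
\]
The function $(1+x-v)1_{\{x\ge v\}}$ is nondecreasing and $\int e^s|\nu_j^{-1}|(\dd s)\le2$. Hence each of the two remaining convolutions at most doubles this bound. Since $f_1(x)\ge e^{-x}/2$, the Kullback--Leibler divergence of $f_0$ from $f_1$ is at most
\[
\int\frac{(f_0-f_1)^2}{f_1}\le512\,\delta^2e^{-v}\int_0^\infty(1+t)^2e^{-t}\dd t=\frac{2560\,c_0}{n}.
\]

In model $j$ we have $Y_i=\sigma_0(X_i+jm)Z_i$. The data are thus the same function of $(X_i+jm,Z_i)_{i\le n}$ in both models. By Lemma \ref{lem:shift}, the divergence between the two laws of the data is at most $Cc_0^2+2560c_0$, where $C$ depends only on the law of $\{X_i\}$. Choose $c_0$ so that this is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Therefore, in one of the two models, any given estimator has an error of at least $\alpha\delta/2$ with probability at least $1/4$. This gives the second term of $r_n$, which is the larger one if $\beta=\infty$.

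\subsubsection{The i.i.d.\ term}

For completeness we include a version of the argument of \cite{HW}. Let $\beta<\infty$, $\sigma\equiv1$, and now take $\delta=c_1n^{-\beta/(2\beta+1)}$ and $e^v=n^{1/(2\beta+1)}$. Let $\alpha\log Z_i$ either be standard exponential, or have hazard rate $1$ on $[0,v]$ and $1+\delta$ on $(v,\infty)$.

The second model has tail index $\alpha(1+\delta)$ and constant $c=e^{\delta v}\to1$. At $y=e^{x/\alpha}$, the left side of (MSO) vanishes for $x\ge v$. For $0\le x\le v$ it equals
\[
e^{-x}(e^{\delta(v-x)}-1)\le2\delta(v-x)e^{-x}\le2c_1\beta^{-1}e^{-(1+\beta)x}.
\]
So (MSO) holds for small $c_1$. The divergence between the two samples is $ne^{-v}(\delta-\log(1+\delta))\le c_1^2/2$, and we conclude as above. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The proof has a probabilistic part and a deterministic part.

\begin{lem}\label{lem:truth}
For each model in $\PP(\beta,b)$ there is a random candidate, whose first component is the true tail index, and whose score is bounded by a random variable with mean at most $C$. The constant is uniform over the class.
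\end{lem}

\begin{prop}\label{prop:ident}
Let $A,\epsilon>0$. There are $n_0$ and $C$ such that, for $n\ge n_0$ and any data, the indices $\alpha_1,\alpha_2$ of any two candidates with scores at most $A$ satisfy
\begin{enumerate}[(i)]
\item $|\alpha_1-\alpha_2|\le n^\epsilon r_n$;
\item $|\alpha_1-\alpha_2|\le Cr_n$ if $\beta\le b$ or $\beta=\infty$.
\end{enumerate}
\end{prop}

With probability at least $1-C/(A-1)$, the candidate of Lemma \ref{lem:truth} has score at most $A-1$. On this event all the candidates in the definition of $\hat\alpha_n$ have scores less than $A$. The theorem then follows from Proposition \ref{prop:ident}.

\subsubsection{Proof of Lemma \ref{lem:truth}}

Moving a constant from $\sigma$ to $Z_i$, we may assume that $\E[\sigma^\alpha(X)]=1$. Take the true $\alpha$, $F$ and $\mu$. Fix an integer $J\ge1$ with $2(J+1)(1-H)>1$, and put
\[
\bar H_j=\frac1n\sum_{i=1}^nH_j(X_i),\qquad Q_n(x)=\sum_{j=1}^J\frac{\bar H_j}{j!}H_j(x),\qquad l_n=2\sqrt{\log n}.
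\]
Let $\mu^*$ be the image under $\sigma$ of the measure $(1+Q_n(x)1_{\{|x|\le l_n\}})\varphi(x)\dd x$. Then $\mu^*=(1+q)\mu$ with
\[
\|q\|_\infty\le\sup_{|x|\le l_n}|Q_n(x)|\le C\sum_{j=1}^J|\bar H_j|(\log n)^{j/2}.
\]
By \eqref{eq:var}, the mean of the right side is at most $Cm_n$.

By \eqref{eq:cross}, we have the decomposition
\begin{equation}\label{eq:decomp}
\bar F_n\star\mu-\bar F\star\mu^*=(\bar F_n-\E[\bar F_n\mid\mathcal X])\star\mu+\bar F\star(\mu_n-\mu^*).
\end{equation}
We show that, at each $y>0$, both terms have mean absolute value at most $Cn^{-1/2}(y\vee1)^{-\alpha/2}$. This proves the lemma, because $\int_0^\infty\{1+\log^2(y/u)\}^{-1}\dd y/y=\pi$ for all $u>0$.

By conditional independence and (MSO),
\[
\E\big|\bar F_n(y)-\E[\bar F_n(y)\mid\mathcal X]\big|\le(\bar F(y)/n)^{1/2}\le Cn^{-1/2}(y\vee1)^{-\alpha/2}.
\]
Since $y\vee1\le((y/s)\vee1)(s\vee1)$, convolution with $\mu$ only changes the constant in this bound.

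For the second term, let $g_y(x)=\bar F(y/\sigma(x))$, with $g_y(x)=0$ if $\sigma(x)=0$. Then $\|g_y\|_2^2\le\bar F\star\mu(y)\le C(y\vee1)^{-\alpha}$. Let $g_y^\perp$ be $g_y$ minus its projection on $H_0,\dots,H_J$. We have
\[
\bar F\star(\mu_n-\mu^*)(y)=\frac1n\sum_{i=1}^ng_y^\perp(X_i)+\int_{|x|>l_n}g_y(x)Q_n(x)\varphi(x)\dd x .
\]
The first term on the right has mean absolute value at most $Cn^{-1/2}\|g_y\|_2$, by \eqref{eq:var}. So has the second, by the Cauchy--Schwarz inequality and the bound $\int_{|x|>l_n}H_j^2\varphi\le C/n$. \qed

\subsubsection{Proof of Proposition \ref{prop:ident} (i)}

Denote the candidates by $(\alpha_j,F_j,\mu_j,\mu_j^*)$, $j=1,2$, and their constants in (MSO) by $c_j$. Assume that $\alpha:=\alpha_1<\alpha_2$. The constants $C$ below depend neither on the candidates nor on the data. Put $R_j=\bar F_n\star\mu_j-\bar F_j\star\mu_j^*$, so that $\|R_j\|_{n,\alpha_j}\le An^{-1/2}$. The data cancel from the combination
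\begin{equation}\label{eq:E}
\mathcal E:=R_2\star\mu_1-R_1\star\mu_2=\bar F_1\star\mu_1^*\star\mu_2-\bar F_2\star\mu_2^*\star\mu_1 .
\end{equation}

We may assume that $b\le\beta<\infty$. Indeed, if $b>\beta$, the moment bound on $\mu_j$ also holds with $\beta$ in place of $b$. If $\beta=\infty$, then (MSO) also holds with any large finite $\beta$. Neither replacement changes $\kappa$, and in this part we only use $u_n$ through the bound $|\log u_n(\alpha_j)|\le C\log n$.

\paragraph{Mellin transforms.} Write $\tilde g(z)=\alpha\int_0^\infty y^{\alpha z-1}g(y)\dd y$, and let $\phi_j$ be the transform of $\bar F_j$. Put $z_j=\alpha_j/\alpha$, so that $z_1=1$. By (MSO), $\phi_j(z)-c_j/(z_j-z)$ extends analytically to $0<\Re z<1+\beta$, and is uniformly bounded on each closed substrip. The functions
\[
M_j(z)=\int_{(0,\infty)}s^{\alpha z}\mu_j(\dd s),\qquad L_j(z)=\int_{(0,\infty)}s^{\alpha z}(\mu_j^*-\mu_j)(\dd s)
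\]
are analytic on $0<\Re z<1+b$, with $|M_j|\le K$ and $|L_j|\le AKm_n$. We have $M_1(1)=1$. Jensen's inequality for the probability measure $s^{\alpha_2}\mu_2(\dd s)$ gives
\[
M_2(1)\ge K^{-(\alpha_2-\alpha)/(\alpha_2b)}\ge K^{-1/b}.
\]
By \eqref{eq:E}, for $0<\Re z<1$,
\begin{equation}\label{eq:Emellin}
\tilde{\mathcal E}=\tilde R_2M_1-\tilde R_1M_2=M_1M_2(\phi_1-\phi_2)+L_1M_2\phi_1-L_2M_1\phi_2 .
\end{equation}
The last expression extends $\tilde{\mathcal E}$ meromorphically to $0<\Re z<1+b$.

\paragraph{Four vertical lines.} Let $0<\eta<(b\wedge1)/4$, and put
\[
t_0=\tfrac12-\eta,\qquad t_2=1+b-2\eta,\qquad t_3=1+\beta-\eta .
\]
There is $t_1\in[1+b-4\eta,1+b-3\eta]$, depending on the candidates, such that
\begin{equation}\label{eq:minmod}
|M_1M_2(z)|\ge1/C\qquad\text{for }\Re z=t_1,\ |\Im z|\le\eta^{-1/2}.
\end{equation}
To see this, suppose that no uniform constant works. By Montel's theorem, a sequence of counterexamples $M_1M_2$ has a subsequence which converges locally uniformly. The limit is nonzero at $z=1$, so it has finitely many zeros in the rectangle in question. A vertical segment which avoids these zeros gives a contradiction.

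Let $\ell(z)=-\frac12+(1-2\kappa)(z-\frac12)$. Its slope is
\[
1-2\kappa=\max\Big\{\frac1{2\beta+1},\frac{2H-1}{2b+1}\Big\}\in(0,1),
\]
and therefore
\begin{equation}\label{eq:ell}
\ell(\tfrac12)=-\tfrac12,\qquad\ell(1)=-\kappa,\qquad\ell(1+b)\ge H-1,\qquad\ell(1+\beta)\ge0 .
\end{equation}
Define
\[
w(z)=(1-z)(z_2-z)\,n^{\eta(z-1)^2-\ell(z)},\qquad U=w\tilde{\mathcal E},\qquad V=w(\phi_1-\phi_2).
\]
The first two factors of $w$ remove the poles. On $t_0\le\Re z\le t_3$,
\begin{equation}\label{eq:w}
|w|+|w\phi_1|+|w\phi_2|\le Cn^{\eta(1+\beta)^2-\ell(\Re z)-\eta(\Im z)^2/2}.
\end{equation}
Hence $U$ is bounded and analytic on $t_0\le\Re z\le t_2$, and $V$ is so on $t_0\le\Re z\le t_3$. Write $[U]_t=\sup_{\Re z=t}|U(z)|$ and $\Lambda=n^{\eta((1+\beta)^2+5)}$.

On the line $\Re z=t_0$,
\[
|\tilde R_j(z)|\le\alpha\|R_j\|_{n,\alpha_j}\sup_{y>0}\frac{y^{\alpha t_0}\{1+\log^2(y/u_n(\alpha_j))\}}{(y\vee1)^{\alpha_j/2}}\le Cn^{-1/2}\log^2n .
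\]
Together with \eqref{eq:Emellin}, \eqref{eq:ell}, \eqref{eq:w} and $|L_j|\le Cm_n$, this yields
\begin{equation}\label{eq:lines}
[U]_{t_0}\le C\Lambda,\qquad[V]_{t_3}\le C\Lambda,\qquad[U-M_1M_2V]_{t_j}\le C\Lambda\quad(j=1,2).
\end{equation}
We deduce that
\begin{equation}\label{eq:transfer}
[U]_{t_2}\le C([V]_{t_2}+\Lambda),\qquad[V]_{t_1}\le C([U]_{t_1}+\Lambda).
\end{equation}
For the second inequality, use \eqref{eq:minmod} if $|\Im z|\le\eta^{-1/2}$. Otherwise use \eqref{eq:w} and $\ell(t_1)\ge-1/2$.

\paragraph{Interpolation.} Recall the three lines theorem: if $U$ is bounded and analytic on a closed vertical strip, then $\log[U]_t$ is convex in $t$. Let $x=1+[U]_{t_2}/\Lambda$, which is finite, and let
\[
\vartheta=\frac{t_1-t_0}{t_2-t_0}\le1-\frac{\eta}{1+b}.
\]
By \eqref{eq:lines}, $[U]_{t_1}\le C\Lambda x^\vartheta$. By \eqref{eq:transfer}, the same bound holds for $[V]_{t_1}$. It then holds for $[V]_{t_2}\le\max\{[V]_{t_1},[V]_{t_3}\}$, and by \eqref{eq:transfer} again for $[U]_{t_2}$. Thus $x\le Cx^\vartheta$, so $x$ is bounded by a constant.

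Since $t_0<1<t_2$, we conclude that $|U(1)|\le C\Lambda$. On the other hand, \eqref{eq:Emellin} gives
\[
U(1)=n^\kappa(z_2-1)\,c_1(1+L_1(1))M_2(1),
\]
and $c_1(1+L_1(1))M_2(1)$ is bounded away from zero. Hence $\alpha_2-\alpha_1\le C\Lambda n^{-\kappa}$. Taking $\eta$ small proves (i). \qed

\subsubsection{Proof of Proposition \ref{prop:ident} (ii)}

We return to the original value of $\beta$. If $\beta\le b$, then $r_n=n^{-\beta/(2\beta+1)}$, and as before we may take $b=\beta$. Let $d=\alpha_2-\alpha$ and $u=u_n(\alpha)$. By (i), $d\log n\to0$. Hence $u^d\to1$ and $u_n(\alpha_2)/u\to1$, and we may assume that $d\le\alpha(b\wedge1)/2$.

The definition of the norm gives, for $s>0$,
\[
\int_u^{eu}|R_j(y/s)|\frac{\dd y}{y}\le Cn^{-1/2}(s/u)^{\alpha_j/2}(1+\log^2s)\le Cn^{-1/2}u^{-\alpha/2}(1+s^\alpha).
\]
Integrating with respect to $\mu_{3-j}$ and using \eqref{eq:E}, we get
\begin{equation}\label{eq:Esmall}
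\int_u^{eu}y^\alpha|\mathcal E(y)|\frac{\dd y}{y}\le Cn^{-1/2}u^{\alpha/2}=Cr_n .
\end{equation}

Let $\pi_0=\mu_1\star\mu_2$, $\pi_1=\mu_1^*\star\mu_2$ and $\pi_2=\mu_2^*\star\mu_1$. Then $|\pi_j-\pi_0|\le Am_n\pi_0$ and $\int s^{\alpha(1+b)}\dd\pi_0\le K^2$. Put $e_j(t)=\bar F_j(t)-c_jt^{-\alpha_j}$ for all $t>0$, and $C_j=c_j\int s^{\alpha_j}\dd\pi_j$. Then
\[
y^\alpha\mathcal E(y)=C_1-C_2y^{-d}+\mathcal R(y),\qquad\mathcal R(y)=y^\alpha(e_1\star\pi_1-e_2\star\pi_2)(y).
\]
We bound $\mathcal R$ on $[u,eu]$ in the two cases.
\begin{itemize}
\item If $\beta=b$, then $|e_j(t)|\le Ct^{-\alpha(1+\beta)}$ for all $t>0$. Hence $|\mathcal R|\le Cu^{-\alpha\beta}=Cr_n$.
\item If $\beta=\infty$, then $e_j(t)=(1-t^{-\alpha_j})1_{\{t<1\}}$. So $|e_j(t)|\le t^{-\alpha(1+b)}$ and $|e_1(t)-e_2(t)|\le Cd\,t^{-\alpha(1+b)}$. Since $r_n^{2b+1}=m_nn^{-b}$, we get
\[
|\mathcal R|\le C(m_n+d)u^{-\alpha b}=Cr_n+o(d).
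\]
\end{itemize}
In both cases, \eqref{eq:Esmall} gives
\[
\int_0^1|C_1-C_2u^{-d}e^{-dt}|\,\dd t\le Cr_n+o(d).
\]
By Jensen's inequality $\int s^{\alpha_2}\dd\mu_1\ge1$, so $C_2\ge1/(2K)$. The function inside the absolute value therefore has derivative at least $d/C$ on $[0,1]$, and the integral is at least $d/(4C)$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:example} and Corollary \ref{cor:hill}}

\subsubsection{The marginal law}

Write $(-e^{-a\beta_0})^{\lfloor x/a\rfloor}=e^{-\beta_0x}h(x)$. The function $h$ is bounded, never vanishes, and satisfies $h(x+a)=-h(x)$. The function $f$ is positive on $[0,\infty)$, and we set $f=0$ elsewhere. For all $x\ge0$,
\[
Mf(x)=e^{-x}\{1+e^{-a\beta_0}e^{-\beta_0x}h(x)\},\qquad Mf(x-a)=e^ae^{-x}\{1-e^{-\beta_0x}h(x)\}.
\]
Since $(1-p)e^{-a\beta_0}=pe^a$, it follows that $(1-p)f(x)+pf(x-a)=e^{-x}$. Thus $f$ integrates to one and $\alpha\log Y_i$ is standard exponential. As $f(x)\sim e^{-x}/M$, the noise is regularly varying with index $-\alpha$.

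\subsubsection{Decomposition}

Let $D_n$ be the proportion of indices $i\le n$ with $\sigma(X_i)>1$, minus $p$. Apply \eqref{eq:var} with $j=2$ to get
\[
D_n=\varphi(\Phi^{-1}(1-p))\,\frac1n\sum_{i=1}^nX_i+o_P(n^{H-1}).
\]
By (G), $D_n=c_Dn^{H-1}\xi_n$, where $c_D>0$ and $\xi_n$ is asymptotically standard Gaussian. Define
\[
\psi(x)=\frac{e^a+e^{-a\beta_0}}{M}\,c_D\int_0^\infty e^{-(1+\beta_0)t}h(x+t)\,\dd t .
\]
This function is Lipschitz, is not identically zero, and satisfies $\psi(x+a)=-\psi(x)$.

Let $G_n(t)=k^{-1}\sum_i1_{\{\alpha\log Y_i>x_n+t\}}$ and $W_n=\sqrt k(G_n-\E[G_n\mid\mathcal X])$. The average of the conditional densities of the $\alpha\log Y_i$ is $e^{-x}+D_n\{f(x-a)-f(x)\}$. Hence, for $t\ge-x_n$,
\[
\E[G_n(t)\mid\mathcal X]=e^{-t}\Big(1+\frac{e^a-1}{M}D_n\Big)-d_n\xi_ne^{-(1+\beta_0)t}\psi(x_n+t).
\]
Let $\hat t=\alpha\log Y_{n-k:n}-x_n$, so that $G_n(\hat t)=1$ almost surely. With $t=\alpha\log(1+s)$ we have $\hat e_n^*(s)=G_n(\hat t+t)-e^{-t}G_n(\hat t)$. The first term of the conditional mean cancels, and we are left with the identity
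\begin{equation}\label{eq:exact}
\hat e_n^*(s)=k^{-1/2}B_n(s)+d_n\xi_ne^{-(1+\beta_0)\hat t}\,\Psi(x_n+\hat t,s),
\end{equation}
where
\[
B_n(s)=W_n(\hat t+t)-e^{-t}W_n(\hat t),\qquad\Psi(x,s)=e^{-t}\{\psi(x)-e^{-\beta_0t}\psi(x+t)\}.
\]

\subsubsection{Limits}

Given $\mathcal X$, the $\alpha\log Y_i$ form two independent i.i.d.\ samples with continuous laws. Their sizes are $n(1-p-D_n)$ and $n(p+D_n)$, and their tails are equivalent to $e^{-x}/M$ and $e^{a-x}/M$. By ergodicity, $D_n\to0$ almost surely.

We use the classical tail empirical process theorem (see \cite{Ein}): if $\mathbb U_n$ is the uniform empirical process and $k$ is intermediate, then $\sqrt{n/k}\,\mathbb U_n(k\,\cdot/n)$ converges weakly on compact intervals to a Brownian motion. Apply it to both samples. For almost every realization of $\{X_i\}$, the conditional law of $W_n$ converges in $D([-1,\infty))$ to that of $t\mapsto W(e^{-t})$, where $W$ is a standard Brownian motion. This limit does not depend on the realization. Hence $(W_n,\xi_n)$ converges jointly, with independent limits.

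In particular $G_n(t)\to e^{-t}$ in probability, so $\hat t\to0$ in probability. Thus $B_n$ converges to $B\circ T$, with $B(y)=W(y)-yW(1)$. Replacing $\hat t$ by $0$ in the last term of \eqref{eq:exact} causes an error $o_P(d_n)e^{-t}$, uniformly in $t\ge0$. This proves the first expansion.

Next, $\hat\gamma_n-\gamma=\gamma\int_0^\infty\hat e_n^*(e^{t/\alpha}-1)\,\dd t$. The second expansion follows, with $N_n=\int_0^\infty B_n(e^{t/\alpha}-1)\,\dd t$ and
\[
\chi(x)=\gamma\Big\{\psi(x)-\int_0^\infty e^{-(1+\beta_0)t}\psi(x+t)\,\dd t\Big\}.
\]
Since $\E[W_n^2(t)]\le\E[G_n(t)]=e^{-t}$, we have $\E\int_L^\infty|W_n(t)|\dd t\le2e^{-L/2}$ for $L\ge0$. Therefore $N_n$ converges, jointly with $(B_n,\xi_n)$, to the standard Gaussian variable $N=\int_0^1B(y)\,\dd y/y$.

It remains to check that the long memory terms do not vanish. If $\Psi(x,\cdot)\equiv0$, then $\psi(x+t)=e^{\beta_0t}\psi(x)$ for all $t\ge0$. This is impossible for a nonzero bounded periodic function. At a point where $\psi(x)=\|\psi\|_\infty$, we have $\chi(x)\ge\gamma\|\psi\|_\infty\beta_0/(1+\beta_0)>0$. Theorem \ref{thm:example} is proved. \qed

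\subsubsection{Proof of Corollary \ref{cor:hill}}

Take $\alpha=\alpha_-$ and $\beta_0=\epsilon$. For all small $a$ we have $1\le\sigma\le1+\epsilon$, and (V) holds because $K>1$.

Since $x_n\to\infty$, for each open arc of $\mathbb R/\mathbb Z$ and each $n_0$, the set of $a>0$ such that $x_n/(2a)$ lies in the arc for some $n\ge n_0$ is open and dense. By Baire's theorem, we can choose a small $a$ for which every point of $\mathbb R/\mathbb Z$ is a limit point of $x_n/(2a)$. Along a subsequence, $\chi(x_n)$ then converges to some $\chi_*\ne0$. By Theorem \ref{thm:example}, the ratio $(\hat\gamma_n-\gamma)/(\gamma^2/k+\chi_*^2d_n^2)^{1/2}$ is asymptotically standard Gaussian along this subsequence. Finally,
\[
\max\{k^{-1/2},d_n\}\ge(k^{-1/2})^{\frac{2\epsilon}{2\epsilon+1}}\,d_n^{\frac1{2\epsilon+1}}=n^{-\frac{\epsilon+1-H}{2\epsilon+1}},
\]
and $(\epsilon+1-H)/(2\epsilon+1)<1-H+\epsilon$. \qed

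\end{document}
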